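# The Exact Denial-of-Service Tolerance of Event-Triggered Linear Systems Under Time-Varying Unstructured Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which denial-of-service (DoS) durations and frequencies an uncertain discrete-time linear system can withstand. The state is measured, transmissions are acknowledged, and the input matrix has full column rank. The system matrix varies arbitrarily in a compact set with nonempty interior. We give a Lyapunov condition that is necessary and sufficient for exponential input-to-state stabilization at a rate independent of the attacker's burst allowance. When it holds, an event-triggered law succeeds. When it fails, no deterministic causal controller with the same actuator does. For open-loop unstable plants that are robustly stabilizable without attacks, we obtain a closed formula for the critical duty cycle of sufficiently infrequent attacks. A zero-order hold reaches every duty cycle below this value, and no predictor exceeds it. For a stabilizable, exponentially unstable nominal plant with a short input buffer, we also find the sharp behavior of the threshold as the uncertainty vanishes, with no assumption on attack frequency. Two examples are solved explicitly.

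## I. Introduction

A feedback loop closed over a shared network can be interrupted by anyone able to jam that network. De Persis and Tesi [2] described such denial-of-service (DoS) attacks by their average duration and frequency. They gave sufficient conditions on these two quantities for input-to-state stability (ISS).

Bandwidth and model accuracy are also limited in practice. Tripathy, Chamanbaz and Bouffanais [1] treated the three issues together. Their main theorem uses a Riccati-based gain, a zero-order hold and a relative-threshold triggering rule. It asserts stability under mismatched norm-bounded uncertainty when the attack obeys two explicit bounds. These bounds come from one gain and one quadratic function, and they do not say whether another design could tolerate more.

For an exactly known plant, the limit is known. Feng and Tesi [3] showed that a predictor at the actuator tolerates every class of attacks that cannot block all transmissions, and that input buffers approach this bound [4]. A data-driven counterpart is given in [5]. For a fixed closed loop, lifting sharpens the sufficient conditions [6], and converse Lyapunov theorems cover constrained switching [7] and average dwell time [8]. Without attack budgets, robust stabilizability is characterized by nonquadratic norms [9], [10]. To our knowledge, the tolerable duration and frequency have not been determined for an uncertain plant when the controller is free to be chosen.

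This paper determines them for time-varying, unstructured uncertainty (Assumption 1). The contributions are as follows.

- Theorem 1 replaces the sufficient condition of [1] by a necessary and sufficient one, and identifies the best worst-case exponential rate. Sufficiency uses event-triggered feedback and allows disturbances. Necessity holds for all deterministic causal controllers.
- Theorem 2 shows that the critical duty cycle of infrequent attacks is $\ln(1/\lambda_*)/\ln(\Lambda_*/\lambda_*)$, with or without prediction. Here $\lambda_*<1$ is the best attack-free contraction factor and $\Lambda_*>1$ is the worst open-loop growth factor.
- Theorem 3 removes the frequency assumption for buffered actuators as the uncertainty radius $\delta$ tends to zero, for stabilizable and exponentially unstable nominal plants. The exact-model threshold $1$ is approached only at speed $1/\ln(1/\delta)$. It is not approached at all if the plant has a nonzero uncontrollable eigenvalue.

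The construction of norms by value iteration follows [9], [10]. The method of meeting several budgets at once is Blackwell's approachability argument [11] in queueing form, and a related reduction is used for finite mean-payoff games in [12]. The step specific to our problem is to use the uncertainty to turn the absence of a Lyapunov norm into a bounded-length attack that works from every nonzero state. Apart from standard linear systems theory, everything we use is proved below.

#### Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $r(\cdot)$ for the spectral radius. For a norm $V$, its minimum and maximum on the Euclidean unit sphere are $v_-$ and $v_+$.

A DoS signal is a sequence $\theta(k)\in\{0,1\}$. The instant $k$ is *attacked* if $\theta(k)=1$ and *free* otherwise. As in [1], a transmission takes place at $k=0$, so we take $\theta(0)=0$. An *onset* is an attacked instant preceded by a free one. The numbers of attacked instants and of onsets in $[i,k)$ are $T_{\rm off}(i,k)$ and $N_{\rm off}(i,k)$.

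**Definition 1.** A closed loop with plant state $x$ and disturbance $w$ is *ISS with rate* $\lambda\in(0,1)$ if there is a constant $C$ such that all its trajectories satisfy
$$\|x(k)\|\le C\lambda^k\|x(0)\|+C\sup_{i<k}\|w(i)\|.$$

## II. Problem Formulation and Preliminaries

### A. Problem description

Consider
$$x(k+1)=A_kx(k)+Bu(k)+w(k),\qquad x(k)\in\mathbb R^n. \tag{1}$$

**Assumption 1 (Plant).** The matrix $B$ has full column rank. The matrices $A_k$ form an arbitrary sequence in a compact set $\mathcal A$, which contains a ball $\mathcal A_\delta=\{A+\Delta:\|\Delta\|\le\delta\}$ with $\delta>0$.

The set $\{A+\Delta:\Delta^T\Delta\le\epsilon F/2\}$ of [1] has this property whenever $F>0$.

A packet delivered at a free instant loads the actuator with a sequence $\mathbf u=(u_0,u_1,\dots)$. The actuator plays it until the next delivery. It is described by the linear space $\mathcal U$ of sequences it can play, which is one of the following:

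- $\mathcal H_h$, a buffer of length $h\ge1$ that holds its last entry: $u_j=u_{h-1}$ for $j\ge h$. The zero-order hold of [1] is $\mathcal H_1$.
- $\mathcal Z_h$, a buffer of length $h\ge1$ followed by zeros: $u_j=0$ for $j\ge h$.
- $\mathcal U_\infty$, the space of all sequences.

Each space is closed under shifts and entrywise limits.

A *causal controller* selects an element of $\mathcal U$ at each free instant $k$. The selection is any deterministic function of $x(0),\dots,x(k)$, $\theta(0),\dots,\theta(k)$ and $A_0,\dots,A_{k-1}$. This includes every event-triggered scheme, since not transmitting amounts to selecting the unplayed part of the current sequence. With $\mathcal U_\infty$ it also includes every predictor at the actuator, since no measurement arrives during an attack.

**Problem Statement:** For a given plant and actuator, find all attack durations and frequencies under which some causal controller achieves ISS at an exponential rate independent of the attacker's burst allowance.

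**Proposed Solution:** We introduce a family of Lyapunov certificates. Each certificate yields an event-triggered controller. When no suitable certificate exists, we construct an attack against any given controller.

### B. Norm Certificates for Robust Controller Design

Given $x$, $\mathbf u$ and $A_0,A_1,\ldots\in\mathcal A$, let $\varphi_0=x$ and $\varphi_{j+1}=A_j\varphi_j+Bu_j$. Thus $\varphi_{L+1}$ is the undisturbed state after one free instant and $L$ attacked ones. For a norm $V$ and scalars $0<a\le b$, $c\ge1$, put
$$\omega_L=a\,b^L c^{\min\{L,1\}},\qquad G(x,\mathbf u)=\sup_{L\ge0}\ \max_{A_0,\dots,A_L\in\mathcal A}\frac{V(\varphi_{L+1})}{\omega_L}.$$
The function $G$ takes values in $[0,\infty]$. It is subadditive and homogeneous in $(x,\mathbf u)$.

**Definition 2.** The tuple $(V,a,b,c)$ is a *certificate* if for every $x$ there is $\mathbf K(x)\in\mathcal U$ with $G(x,\mathbf K(x))\le V(x)$. For $\rho\in(0,1)$ and $f>0$, its *value* is
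$$(1-\rho)\ln a+\rho\ln b+f\ln c. \tag{2}$$
The infimum of (2) over all certificates is denoted by $\chi_{\mathcal U}(\rho,f)$.

Let $p_L$ be the largest norm of a product of $L$ matrices from $\mathcal A$, with $p_0=1$. The joint spectral radius [13] is $\Lambda_*=\lim_L p_L^{1/L}$. Certificates always exist: take $(\|\cdot\|,p_1,p_1,1)$ and $\mathbf K=0$.

The ball in Assumption 1 enters through one inequality. For every norm $V$, matrix $\Pi$, vectors $x,y$ and unit vector $d$,
$$\max_{A_0\in\mathcal A}V(\Pi A_0x+y)\ \ge\ \delta\|x\|\,V(\Pi d). \tag{3}$$
To see this for $x\ne0$, take $A_0=A\pm\delta\,dx^T/\|x\|$. The two resulting vectors differ by $2\delta\|x\|\Pi d$, so the triangle inequality gives (3).

**Lemma 1.** *For every certificate, every product $\Pi$ of $L\ge0$ matrices from $\mathcal A$, and every vector $d$,*
$$V(\Pi d)\le\frac{v_-\,\omega_L}{\delta}\|d\|. \tag{4}$$
*Consequently $\delta p_L\le\omega_L$, $a\ge\delta$ and $b\ge\Lambda_*$, and $\chi_{\mathcal U}$ is finite.*

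*Proof.* Choose a unit vector $x$ with $V(x)=v_-$ and apply $\mathbf K(x)$. Write $\Pi=A_L\cdots A_1$. Then $\varphi_{L+1}=\Pi A_0x+y$, where $y$ does not depend on $A_0$, and $V(\varphi_{L+1})\le\omega_Lv_-$. Now (3) gives (4).

Since $V\ge v_-\|\cdot\|$, we obtain $\delta p_L\le\omega_L$. Taking $L=0$ gives $a\ge\delta$, and letting $L\to\infty$ gives $b\ge\Lambda_*$. Every value is therefore at least $\ln\delta$. ∎

**Remark 1.** Polyhedral norms and piecewise linear feedback suffice to approach $\chi_{\mathcal U}$. Given a certificate, choose a polyhedral norm $V'$ with $V\le V'\le(1+\varepsilon)V$. Then $(V',(1+\varepsilon)a,(1+\varepsilon)b,c)$ is a certificate. By subadditivity, its feedback can be chosen at the vertices of the unit ball and extended linearly on the cones of a triangulation of the boundary.

## III. Main Results

We use the attack model of [2], with $\rho\in(0,1)$, $f>0$ and a burst allowance $\kappa\ge0$.

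**Assumption 2 (DoS duration).** $T_{\rm off}(i,k)\le\kappa+\rho(k-i)$ for all $0\le i\le k$.

**Assumption 3 (DoS frequency).** $N_{\rm off}(i,k)\le\kappa+f(k-i)$ for all $0\le i\le k$.

Let $\mathcal D(\rho,f,\kappa)$ be the set of signals satisfying both. Assumption 3 is void when $f\ge1/2$ and $\kappa\ge1$.

We call $(\rho,f)$ *tolerable* if there is $\lambda\in(0,1)$ with the following property: for every $\kappa$, some causal controller makes (1) ISS with rate $\lambda$, uniformly over $\mathcal D(\rho,f,\kappa)$ and the uncertainty.

For the converse, we regard $\theta$ and $(A_k)$ as chosen by an adversary who sees each sequence selected by the controller. Since the controller is deterministic, the resulting signals produce the same trajectory when fixed in advance. A *block* is an interval $[s,s+\ell)$ with $s$ and $s+\ell$ free. Its numbers of attacked instants and onsets are written $T$ and $N$. Two lemmas prepare the main theorem.

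**Lemma 2.** *Let $w=0$, $0<a\le b$ and $c\ge1$. Suppose that no norm $V$ makes $(V,a,b,c)$ a certificate. Then there is an integer $\bar\ell$ such that, from any free instant $s$ and against any causal controller, the adversary can produce a block with $1\le\ell\le\bar\ell$ and*
$$\|x(s+\ell)\|\ge2\,a^{\ell-T}b^Tc^N\|x(s)\|. \tag{5}$$

*Proof.* Set $V_0=\|\cdot\|$. For $M\ge1$, define
$$H_M(x,\mathbf u)=\max_{0\le L<M}\ \max_{A_0,\dots,A_L}\frac{V_{M-L-1}(\varphi_{L+1})}{\omega_L},\qquad V_M(x)=\max\Big\{\|x\|,\ \inf_{\mathbf u\in\mathcal U}H_M(x,\mathbf u)\Big\}.$$
By induction, $H_M$ is a seminorm on $\mathbb R^n\times\mathcal U$, $V_M$ is a norm, and $V_M\ge V_{M-1}$.

From state $x$ at a free instant, the adversary can force a block of length $0\le\ell\le M$ whose final state $x^+$ satisfies
$$\|x^+\|\ge a^{\ell-T}b^Tc^N\,V_M(x). \tag{6}$$
This also follows by induction. If $V_M(x)=\|x\|$, the adversary stops. Otherwise the controller's selection satisfies $H_M(x,\mathbf u)\ge V_M(x)$. The adversary plays maximizers $L,A_0,\dots,A_L$ and continues with horizon $M-L-1$.

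We claim that $m_M=\max_{\|x\|=1}V_M(x)$ is unbounded. Suppose not. Then $V=\lim_MV_M$ is a norm. Fix $x$ and choose $\mathbf u^M\in\mathcal U$ with $H_M(x,\mathbf u^M)\le V(x)+1/M$.

Along the nominal trajectory $A_j\equiv A$, we have $\|\varphi_{L+1}\|\le\omega_L(V(x)+1)$ for $L<M$, and $Bu^M_L=\varphi_{L+1}-A\varphi_L$. Since $B$ is injective, each entry $u_L^M$ is bounded in $M$. A diagonal subsequence therefore converges entrywise to some $\mathbf u\in\mathcal U$.

For fixed $j,L,A_0,\dots,A_L$ and all $M\ge j+L+1$,
$$V_j\big(\varphi_{L+1}(x,\mathbf u^M)\big)\le\omega_L\big(V(x)+1/M\big).$$
Let $M\to\infty$ along the subsequence, and then let $j\to\infty$. This gives $G(x,\mathbf u)\le V(x)$. As $x$ was arbitrary, $(V,a,b,c)$ is a certificate, a contradiction.

Now fix $M$ with $\delta m_M\ge2a$. The adversary leaves $s+1$ free. By (3) with $\Pi=I$, it can choose $A_s$ so that
$$V_M(x(s+1))\ge\delta m_M\|x(s)\|\ge2a\|x(s)\|.$$
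It then plays (6). This proves (5) with $\bar\ell=M+1$. ∎

**Lemma 3.** *Let $\Sigma$ be the probability simplex in $\mathbb R^3$. For each $q\in\Sigma$, let $Z_q\subset\mathbb R^3$ be a nonempty finite set with $q^T\xi<0$ for all $\xi\in Z_q$. Then there are a finite set $\Sigma_0\subset\Sigma$, a constant $R$, and a rule selecting $q^{(j)}\in\Sigma_0$ from $\xi_0,\dots,\xi_{j-1}$, with the following property. For any outcomes $\xi_j\in Z_{q^{(j)}}$, every component of every sum $\xi_i+\dots+\xi_j$ is at most $R$.*

*Proof.* The relatively open sets $\{y\in\Sigma:\max_{\xi\in Z_q}y^T\xi<0\}$ cover $\Sigma$. Let $\Sigma_0$ index a finite subcover. The continuous function $y\mapsto\min_{q\in\Sigma_0}\max_{\xi\in Z_q}y^T\xi$ is then at most some $-\varepsilon<0$ on $\Sigma$. Let $D$ bound $\|\xi\|$ on the sets $Z_q$, $q\in\Sigma_0$.

Put $Q_0=0$ and $Q_{j+1}=\max\{Q_j+\xi_j,0\}$, componentwise. Select $q^{(j)}$ so that $Q_j^T\xi\le-\varepsilon\|Q_j\|$ for all $\xi\in Z_{q^{(j)}}$. Then
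$$\|Q_{j+1}\|^2\le\|Q_j\|^2-2\varepsilon\|Q_j\|+D^2.$$
So $\|Q_j\|$ does not increase when it is at least $D^2/(2\varepsilon)$, and it never increases by more than $D$. Hence $\|Q_j\|\le R:=D^2/(2\varepsilon)+D$ for all $j$. Finally, $\xi_i+\dots+\xi_j\le Q_{j+1}-Q_i\le Q_{j+1}$ componentwise. ∎

We now describe the controller attached to a certificate and a parameter $\sigma\ge0$. A delivery at time $k$ loads $\mathbf K(x(k))$. Through acknowledgments, the sensor knows the unplayed sequence $\mathbf u^k$. After $k=0$, it attempts a transmission exactly when
$$G(x(k),\mathbf u^k)>(1+\sigma)V(x(k)). \tag{7}$$
For the zero-order hold, one may instead use a rule of the form used in [1]. With $k_i$ the last delivery time, attempt a transmission when
$$\|x(k_i)-x(k)\|^2\ge\mu\|x(k)\|^2,\qquad \mu=\frac{\sigma^2}{(v_+/v_-+p_1/\delta)^2}. \tag{8}$$

**Theorem 1.** *Let Assumption 1 hold, let $\mathcal U$ be any of the actuators above, and let $\rho\in(0,1)$, $f>0$. Then*
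$$(\rho,f)\text{ is tolerable}\iff\chi_{\mathcal U}(\rho,f)<0 .$$
*More precisely:*

*(i) Take a certificate of value $g$ and put $\lambda=(1+\sigma)\exp(g)$. Use rule (7), or rule (8) if $\mathcal U=\mathcal H_1$. For every $\kappa$, every $\theta\in\mathcal D(\rho,f,\kappa)$ and every uncertainty sequence,*
$$\|x(k)\|\le\Big(\frac{bc}{a}\Big)^{\kappa}\Big[\frac{v_+}{v_-}\lambda^k\|x(0)\|+\frac{ac}{\delta}\sum_{i<k}\lambda^{k-1-i}\|w(i)\|\Big]. \tag{9}$$

*(ii) For every $g<\chi_{\mathcal U}(\rho,f)$ there are constants $\kappa$ and $R$ with the following property. For every causal controller and every $x(0)\ne0$, some $\theta\in\mathcal D(\rho,f,\kappa)$ and some uncertainty sequence give, with $w=0$,*
$$\|x(k)\|\ge\exp(gk-R)\,\|x(0)\|\quad\text{for infinitely many }k. \tag{10}$$

Thus $\chi_{\mathcal U}$ is the optimal worst-case exponent. If it is positive, every causal controller has an exponentially diverging trajectory.

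*Proof of Theorem 1.* **Part 1: sufficiency.** At every free instant $s$, the sequence $\mathbf u$ in force after the triggering decision satisfies
$$G(x(s),\mathbf u)\le(1+\sigma)V(x(s)). \tag{11}$$
This is immediate after a delivery, and also when (7) does not fire.

Suppose (8) is used and does not fire. Write $x=x(s)$ and $e=x(k_i)-x$. The held sequence is still $\mathbf K(x+e)$, and (4) gives $G(e,0)\le v_-p_1\|e\|/\delta$. Hence
$$G(x,\mathbf u)\le V(x+e)+G(e,0)\le V(x)+(v_++v_-p_1/\delta)\|e\|.$$
Since $\|e\|\le\sqrt\mu\,V(x)/v_-$, inequality (11) follows.

Give weight $(1+\sigma)a$ to free instants, $bc$ to onsets, and $b$ to the other attacked instants. Let $\Omega(i,k)$ be the product of the weights over $[i,k)$. Since $b/a\ge1$ and $c\ge1$, Assumptions 2 and 3 give
$$\Omega(i,k)\le\big((1+\sigma)a\big)^{k-i}(b/a)^{T_{\rm off}(i,k)}c^{N_{\rm off}(i,k)}\le(bc/a)^\kappa\lambda^{k-i}. \tag{12}$$

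For $k\ge1$, let $s$ be the last free instant before $k$. Superposition, (11) and (4) yield
$$V(x(k))\le(1+\sigma)\,\omega_{k-s-1}V(x(s))+\frac{v_-}{\delta}\sum_{i=s}^{k-1}\omega_{k-1-i}\|w(i)\|.$$
The instants $s+1,\dots,k-1$ are all attacked. Therefore $(1+\sigma)\omega_{k-s-1}=\Omega(s,k)$ and $\omega_{k-1-i}\le ac\,\Omega(i+1,k)$. By induction on $k$,
$$V(x(k))\le\Omega(0,k)V(x(0))+\frac{v_-ac}{\delta}\sum_{i<k}\Omega(i+1,k)\|w(i)\|.$$
Together with (12), this proves (9).

**Part 2: necessity.** Fix $g<\chi_{\mathcal U}(\rho,f)$. To a block leading from $x\ne0$ to $x^+\neq0$ we attach a vector
$$\xi=(T-\rho\ell,\ N-f\ell,\ z),\qquad z\ge g\ell-\ln\frac{\|x^+\|}{\|x\|}. \tag{13}$$
For each $q=(q_1,q_2,q_3)\in\Sigma$, we give a strategy of bounded length and a choice of $z$. The possible vectors will form a finite set $Z_q$, independent of the controller, on which $q^T\xi<0$.

*Case $q_3=0$.* Play a block of length one. By (3), the adversary can ensure $\|x^+\|\ge\delta\|x\|$. Take $\xi=(-\rho,-f,g-\ln\delta)$. Then $q^T\xi<0$.

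*Case $q_3>0$.* Put $\alpha=q_1/q_3$, $\beta=q_2/q_3$, and
$$a=\exp(g-\alpha\rho-\beta f),\qquad b=a\exp(\alpha),\qquad c=\exp(\beta).$$
For these scalars, (2) equals $g<\chi_{\mathcal U}(\rho,f)$, so they belong to no certificate. Lemma 2 provides a strategy with
$$\ln\frac{\|x^+\|}{\|x\|}\ge\ln2+g\ell+\alpha(T-\rho\ell)+\beta(N-f\ell).$$
Take $z=-\ln2-\alpha(T-\rho\ell)-\beta(N-f\ell)$. Then (13) holds and $q^T\xi=-q_3\ln2<0$. Only finitely many vectors occur, because $\ell,T,N$ are bounded integers.

Now concatenate blocks, selecting their strategies by Lemma 3. Only finitely many strategies are used, so all block lengths are at most some $\ell_0$.

Any time window consists of consecutive whole blocks and at most two partial ones. The first two components of (13) therefore show that $\theta\in\mathcal D(\rho,f,R+2\ell_0)$. Summing the third component from time zero gives (10) at the end of every block. Neither $R$ nor $\ell_0$ depends on the controller. This proves (ii).

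**Part 3: equivalence.** If $\chi_{\mathcal U}<0$, choose a certificate of negative value and $\sigma>0$ so small that $\lambda<1$. Then (9) gives ISS with rate $\lambda$ for all $\kappa$. If $\chi_{\mathcal U}\ge0$ and $\lambda\in(0,1)$, apply (ii) with $\ln\lambda<g<0$. For the resulting $\kappa$, no controller achieves rate $\lambda$. ∎

**Remark 2 (Relation to [1]).** The argument of [1] rests on estimates for $x^TPx$: a factor $c_1$ per free step, a factor $c_2$ per attacked step, and a factor $\Xi$ per attack. Whenever such estimates hold,
$$\big(\sqrt{x^TPx},\ \sqrt{c_1},\ \sqrt{c_2},\ \sqrt\Xi\big)$$
is a certificate for $\mathcal H_1$. The two attack bounds of [1] then read $(1-\rho)\ln a+\rho\ln b\le\ln\eta_1$ and $f\ln c\le\ln(\eta_2/\eta_1)$. The value is thus at most $\ln\eta_2<0$, so for $F>0$ that criterion is one instance of (i). The bounds in [1] are imposed only on windows $[0,k)$. When $w=0$, our proof of (9) also uses only those windows.

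We next evaluate the largest tolerable duty cycle. Let $\lambda_*$ be the infimum of the numbers $a$ for which some norm $V$ satisfies
$$\forall x\ \ \exists u:\qquad\max_{A_0\in\mathcal A}V(A_0x+Bu)\le aV(x). \tag{14}$$
This is the analogue for $\mathcal A$ of the stabilizing rate in [10]. Inequality (3) gives $\lambda_*\ge\delta$.

**Theorem 2.** *Let Assumption 1 hold, with $\lambda_*<1<\Lambda_*$. For every actuator $\mathcal U$, $\rho\in(0,1)$ and $f>0$,*
$$\chi_{\mathcal U}(\rho,f)\ \ge\ \lim_{f'\downarrow0}\chi_{\mathcal U}(\rho,f')=(1-\rho)\ln\lambda_*+\rho\ln\Lambda_* . \tag{15}$$
*Define*
$$\rho_*=\frac{\ln(1/\lambda_*)}{\ln(\Lambda_*/\lambda_*)}.$$
*If $\rho<\rho_*$, a zero-order hold with rule (8) achieves ISS for all sufficiently small $f>0$. If $\rho>\rho_*$, then for every $f>0$ and all sufficiently large $\kappa$, every causal controller has an exponentially diverging trajectory, even with $\mathcal U=\mathcal U_\infty$.*

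*Proof.* Every certificate has $a\ge\lambda_*$, by its inequality for $L=0$. It also has $b\ge\Lambda_*$, by Lemma 1, and $c\ge1$. So $\chi_{\mathcal U}$ is at least the right side of (15).

Conversely, take $a\in(\lambda_*,1)$, a norm $V$ satisfying (14), and $b>\Lambda_*$. Below, $C$ denotes constants independent of $x$ and $L$. Since $B$ is injective, the input in (14) satisfies $\|u\|\le C\|x\|$. Every actuator contains $(u,u,\dots)$ or $(u,0,\dots)$. Since $p_j\le Cb^j$ and $b>1$, either sequence gives
$$\|\varphi_{L+1}\|\le p_{L+1}\|x\|+\sum_{j=0}^Lp_j\|Bu\|\le Cb^L\|x\|.$$
Hence $(V,a,b,c)$ is a certificate for some finite $c$, the case $L=0$ being (14). Let $f'\downarrow0$, and then let $a\downarrow\lambda_*$ and $b\downarrow\Lambda_*$. This proves (15). The remaining claims follow from Theorem 1. ∎

Finally, we consider small uncertainty and arbitrary attack frequency. Let $\rho_{\mathcal U}(f)$ be the supremum of the $\rho$ for which $(\rho,f)$ is tolerable. Let $r_u$ be the largest modulus of an uncontrollable eigenvalue of $(A,B)$, with $r_u=0$ if there is none.

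Let $S_j$ be the subspace of states that the nominal plant can steer to zero in $j$ steps. These subspaces are nested, with $S_0=\{0\}$. If $r_u=0$, then $S_n=\mathbb R^n$, and we let $\nu$ be the least $j$ with $S_j=\mathbb R^n$.

**Theorem 3.** *Let $(A,B)$ be stabilizable, with $B$ of full column rank and $r(A)>1$. Let $\mathcal A=\mathcal A_\delta$ and $\mathcal U\supseteq\mathcal Z_n$. As $\delta\downarrow0$, uniformly in $f>0$,*
$$\rho_{\mathcal U}(f)\to\frac{\ln(1/r_u)}{\ln(r(A)/r_u)}<1\qquad\text{if }r_u>0, \tag{16}$$
$$1-\rho_{\mathcal U}(f)=(1+o(1))\,\frac{\nu\ln r(A)}{\ln(1/\delta)}\qquad\text{if }r_u=0. \tag{17}$$
*The same formulas hold for $\rho_*$. They are attained asymptotically by linear feedback with rule (7), without Assumption 3.*

*Proof.* **Step 1: a gain.** If $r_u=0$, choose a basis adapted to $S_1\subset\dots\subset S_\nu$. On each basis vector $x\in S_j\setminus S_{j-1}$, define $Kx$ so that $Ax+BKx\in S_{j-1}$. This is the classical deadbeat gain, and $A_c=A+BK$ satisfies $A_c^\nu=0$.

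If $r_u>0$, let $E$ be the real spectral subspace of $A$ for the eigenvalues of modulus at most $r_u$. The pair induced on $\mathbb R^n/E$ is controllable by the Hautus test. Lift a deadbeat gain for it to a gain $K$ that vanishes on $E$. Then $A_c^n\mathbb R^n\subset E$, and $A_c=A$ on $E$.

In both cases $r(A_c)\le r_u<1$, and $\mathbf K(x)=(KA_c^jx)_{j\ge0}$ belongs to $\mathcal Z_n$.

**Step 2: a certificate with $c=1$.** Fix $b>r(A)$. Below, $C$ denotes constants independent of $\delta$, $L$ and $x$. In some induced norm, $A$ has norm less than $b$. Hence $p_L\le Cb^L$ for all small $\delta$. Under $\mathbf K(x)$,
$$\varphi_{L+1}=A_c^{L+1}x+\sum_{j=0}^LA_L\cdots A_{j+1}(A_j-A)A_c^jx,$$
and the sum has norm at most $C\delta b^L\|x\|$.

For $\eta\in(r_u,1)$, put $V(x)=\sum_{j\ge0}\eta^{-j}\|A_c^jx\|$. Then $V(x)\ge\|x\|$ and $V(A_cx)\le\eta V(x)$. Consequently
$$V(\varphi_{L+1})\le a\,b^LV(x),\qquad a=\eta+C\delta v_+ .$$

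If $r_u>0$, keep $\eta$ fixed, so that $a\to\eta$. If $r_u=0$, take $\eta=\delta^{1/\nu}$. Then $v_+\le C\eta^{1-\nu}$, so $a\le C\delta^{1/\nu}$.

For small $\delta$, the tuple $(V,a,b,1)$ is therefore a certificate with $a<1$. Since $c=1$, estimate (12) does not use Assumption 3. Moreover $\lambda_*<1<r(A)\le\Lambda_*$, so Theorems 1 and 2 give, for every $f$,
$$\frac{\ln(1/a)}{\ln(1/a)+\ln b}\ \le\ \rho_{\mathcal U}(f)\ \le\ \rho_*\ \le\ \frac{\ln(1/\lambda_*)}{\ln(1/\lambda_*)+\ln r(A)}. \tag{18}$$

**Step 3: lower bounds on $\lambda_*$.** Let a norm $V$ satisfy (14) with factor $a'$, and apply the corresponding feedback to the nominal plant. All trajectories are bounded by a multiple of $(a')^k$. Feedback does not affect uncontrollable modes, so $a'\ge r_u$. Thus $\lambda_*\ge r_u$.

If $r_u=0$, fix a unit vector $x_0\notin S_{\nu-1}$. The states nominally reachable from $x_0$ in $\nu-1$ steps form an affine subspace that misses the origin. Its distance $d_0>0$ from the origin does not depend on $\delta$.

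The state $y$ reached by the feedback after these steps satisfies $\|y\|\ge d_0$ and $V(y)\le(a')^{\nu-1}v_+$. Applying (3) and (14) at $y$ gives
$$\delta d_0v_+\le a'V(y)\le(a')^{\nu}v_+ .$$
Hence $\lambda_*\ge(d_0\delta)^{1/\nu}$.

Insert these bounds in (18) and let $\delta\downarrow0$. Then let $b\downarrow r(A)$ and, if $r_u>0$, let $\eta\downarrow r_u$. This proves (16) and (17). ∎

**Remark 3.** With an exact model, prediction tolerates every duty cycle below one, as in [3]. Formula (16) shows that the threshold is discontinuous at $\delta=0$ when $r_u>0$. The burst allowance in Theorem 1(ii) depends on $\delta$. There is therefore no conflict with results that first fix the attack parameters and then require a sufficiently small model error.

## IV. Numerical Results

Both examples use $\mathcal A=\mathcal A_\delta$ and are evaluated from closed formulas.

**Example 1 (Mismatched uncertainty).** Let $A=\operatorname{diag}(2,\tfrac12)$, $B=[1\ \ 0]^T$ and $0<\delta<\tfrac12$. Take $K=[-2\ \ 0]$, $a=\tfrac12+\delta$ and $b=2+\delta$.

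The sequence $(Kx,0,\dots)$ makes $(\|\cdot\|,a,b,1)$ a certificate. The admissible matrix $A+\delta I$ shows that $\lambda_*\ge a$ and $\Lambda_*\ge b$. Hence, for every $\mathcal U\supseteq\mathcal Z_1$ and every $f$, the exact threshold is $\ln(1/a)/\ln(b/a)$.

| Uncertainty radius $\delta$ | 0.25 | 0.1 | 0.01 | $\delta\downarrow0$ | exact model |
|---|---|---|---|---|---|
| Critical duty cycle | 0.262 | 0.408 | 0.491 | 0.5 | 1 |

With a zero-order hold, $\|\varphi_1\|\le a\|x\|$ and $\|\varphi_{j+1}\|\le b\|\varphi_j\|+2\|x\|$. The same $a$ and $b$ therefore give a certificate with $c=1+2/(a(b-1))$. For $\delta=0.1$, rule (8) with small $\sigma$ achieves ISS whenever $1.253\rho+1.394f<0.510$.

**Example 2 (Frequency can matter for every actuator).** Let $B=I$ and $\mathcal U\supseteq\mathcal Z_1$. Scalars $0<a\le b$ and $c\ge1$ belong to a certificate exactly when $\delta p_L\le\omega_L$ for all $L$. Necessity is Lemma 1. For sufficiency, take the Euclidean norm and $\mathbf K(x)=(-Ax,0,\dots)$. This feedback also shows that $\lambda_*=\delta$.

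Now let
$$A=\begin{bmatrix}0&200\\0&0\end{bmatrix},\qquad\delta=0.01 .$$
Perturbing the lower left entry gives $\Lambda_*\ge\sqrt2$, and $p_2\le4.0001$ gives $\Lambda_*\le2.001$. Thus $\rho_*>0.86$.

At $\rho=f=\tfrac12$, however, every certificate has value
$$\tfrac12\ln\omega_1\ge\tfrac12\ln(\delta p_1)>\tfrac12\ln2 .$$
Sufficiently infrequent attacks may occupy 86% of the time, while frequent attacks occupying 50% defeat every causal controller. Assumption 3 therefore cannot in general be dropped at a fixed uncertainty level.

## V. Conclusion

Under Assumption 1, the sign of $\chi_{\mathcal U}(\rho,f)$ decides whether a DoS duration and frequency are tolerable, and event-triggered transmission causes no loss of tolerance. When $\lambda_*<1<\Lambda_*$, the critical duty cycle of infrequent attacks depends only on these two numbers. For stabilizable, exponentially unstable nominal plants with a buffer, its sharp small-uncertainty asymptotics hold at any attack frequency.

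The converse relies on uncertainty that is both time-varying and unstructured. It does not cover constant unknown parameters, which an adaptive controller may identify. We also do not bound the number of transmissions or give an efficient algorithm for $\chi_{\mathcal U}$ in general.
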